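# On the Worst-Case Value of Unlabelled Causes: a Sharp Information-Theoretic Threshold for Arbitrary Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabelled data are widely held to be useless when the feature is the cause of the label. Wu, Gong, Manton, Aickelin and Zhu (2024) justify this for regular parametric models, using a prior that makes the distribution of the cause independent of the mechanism. We determine how far the conclusion extends to the minimax excess log-loss, with an arbitrary class of mechanisms and an unrestricted distribution of the cause. The answer is governed by the root $\kappa^*=1.5958\ldots$ of $(\kappa-1)\log\frac{2\kappa}{\kappa-1}=1$. For $\kappa>\kappa^*$, the risk with $m$ labels and unlimited unlabelled data is at least a constant times the supervised risk with $\kappa m$ labels, and the constant depends only on $\kappa$. In particular, unlabelled causes never improve a polynomial minimax rate, even by a logarithm. For $1\le\kappa<\kappa^*$, the ratio of these risks can be exponentially large in $m$, and we find its exact exponent. The same threshold holds under bounded covariate shift. In anti-causal learning there is no finite threshold.

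## 1 Introduction

In semi-supervised learning (SSL), a learner receives $m$ labelled pairs $(X,Y)$ and $n$ unlabelled features. Schölkopf et al. (2012) argued that the value of the unlabelled features depends on the causal direction. If $X$ causes $Y$, the distribution $P(X)$ should say nothing about the mechanism $P(Y|X)$, and SSL should not help.

Wu et al. (2024) made this quantitative for regular parametric models under log-loss. Their mixture strategy has excess risk of order $k/m$ in causal learning, where $k$ is the number of mechanism parameters. The size $n$ drops out because the prior on the cause and the mechanism is a product. They also express the minimax risk as a conditional mutual information maximised over all priors. However, a maximising prior need not be a product. An adversary may choose the distribution of the cause after choosing the mechanism, and unlabelled data may then reveal something about that choice.

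This paper determines how much can be gained in this way. We allow any class of mechanisms, and we ask how many labels a supervised learner needs to match, up to a constant factor in risk, a learner with $m$ labels and full knowledge of $P(X)$. We show that $1.596\,m$ labels always suffice and that $1.595\,m$ labels do not.

The constant comes from repeated features. A learner who knows $P(X)$ is hardest to fool when $P(X)$ has a small support, but then it sees several independent labels at the same point. Our lower bound accounts for these repetitions through a sequence of fair bets, and a construction from multilinear polynomials shows that the accounting is tight.

## 2 Related Work

**Causality and Semi-Supervised Learning.** Seeger (2000) observed that unlabelled data do not affect Bayesian prediction when the marginal and the conditional have independent priors. Castelli and Cover (1996) and Zhu (2020) measure the value of unlabelled data through Fisher information. Wu et al. (2024) extend this analysis to both causal directions and to distribution shift. These results assume a product prior or a regular parametric model. We assume neither.

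**Knowing the Marginal.** Following Ben-David et al. (2008), we model unlimited unlabelled data by revealing the marginal. This can help greatly for particular marginals or restricted families of distributions (Darnstädt et al., 2013; Golovnev et al., 2019; Göpfert et al., 2019).

The closest result for the worst case over all marginals is due to Asilis et al. (2025). For deterministic labels and bounded losses, they show that knowing the marginal reduces the expected error by at most a factor $e$. We borrow the idea of using the uniform distribution on a sample as the known marginal. With random labels, a resampled point needs a fresh label, which the supervised learner does not have. One can avoid repetitions by a birthday argument, as Dughmi and Pour (2026) do for a different benchmark, but this takes order $m^2$ labels. Under log-loss we reduce the cost to a linear one and find the best coefficient.

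**Conditional Density Estimation.** Bilodeau et al. (2023) determine the minimax log-loss risk from the empirical Hellinger entropy. Their bounds match under growth conditions on the entropy, up to logarithmic factors in the sample size and the size of the label space. Our comparison needs no entropy condition and loses no such factor.

**Tools.** The leave-one-out reduction goes back to Haussler et al. (1994). The duality between minimax log-loss and mutual information is classical (Merhav and Feder, 1998). Diminishing returns for conditionally independent observations appear in Krause and Guestrin (2005). Rameshwar and Weinberger (2024) use concavity in the number of observations for a Poisson comparison. Our examples use polynomial secret sharing (Shamir, 1979).

## 3 Preliminaries

Logarithms are natural. We write $H$ for entropy, $I$ for mutual information and $\mathrm{KL}$ for Kullback–Leibler divergence. Let $[N]=\{1,\dots,N\}$ and $\mathbb N=\{0,1,\dots\}$. The vectors $\mathbf 1$, $\mathbf 1_B$ and $e_i$ are the indicators of $[N]$, $B$ and $\{i\}$.

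The probability that $m$ uniform draws from $[N]$ are distinct is
$$\pi(N,m)=\frac{N!}{(N-m)!\,N^m}.$$
By Stirling's formula, if $N/t\to a$ and $m/t\to b$ with $N\ge m$ and $b>0$, then
$$\frac1t\log\pi(N,m)\to-b-(a-b)\log(1-b/a)\qquad(t\to\infty),\tag{1}$$
where $0\log0=0$.

Under any prior, the mixture strategy, which predicts with the posterior predictive distribution, minimises the average excess log-loss. The minimum is the conditional mutual information between the parameter and the test label, given the observations.

## 4 Problem Formulation

### 4.1 Causal Settings

Let $\mathcal X$ be countable and let $\mathcal Y$ be finite, with $k'$ elements. A *mechanism* $f$ assigns a distribution $f(x)$ on $\mathcal Y$ to each $x\in\mathcal X$. In *causal learning*, $X\sim P$ and $Y\sim f(X)$. The mechanism belongs to a known nonempty class $\mathcal F$, and $P$ is arbitrary.

In *anti-causal learning*, the distribution of $Y$ is arbitrary, and $X$ is generated from $Y$ by a mechanism in a known class. In both settings the task is to predict $Y$ from $X$.

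### 4.2 Minimax Excess Risk

A learner sees $m$ labelled pairs, $n$ unlabelled features and a test feature $X'$, all drawn independently. It outputs a distribution $Q$ on $\mathcal Y$ and may randomise. In causal learning, define
$$R(m,n)=\inf_Q\sup_P\sup_{f\in\mathcal F}\mathbb E\,\mathrm{KL}(f(X')\|Q),\qquad R(m,\infty)=\sup_P\inf_Q\sup_{f\in\mathcal F}\mathbb E\,\mathrm{KL}(f(X')\|Q).$$
In the second expression the learner may depend on $P$, so it can generate its own unlabelled data. Hence
$$R(m,\infty)\le R(m,n)\le R(m,0).$$
All these risks are nonincreasing in $m$.

**Definition 1 (Largest Gain).** Let $\Gamma(M,m)$ be the least constant such that $R(M,0)\le\Gamma(M,m)\,R(m,\infty)$ for all $\mathcal X$, $\mathcal Y$ and $\mathcal F$.

## 5 Main Results

Put
$$\psi(\kappa)=1-(\kappa-1)\log\frac{2\kappa}{\kappa-1},\qquad\psi(1)=1.$$
This function is continuous and strictly decreasing on $[1,\infty)$, and $\psi(1.595)>0>\psi(1.596)$. We denote its zero by $\kappa^*$. Table 1 outlines the results. All proofs are in the Appendix.

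| Setting | Labels of the supervised learner | Largest ratio of risks |
|---|---|---|
| $X\to Y$ | $\kappa m$, with $1\le\kappa<\kappa^*$ | $e^{m\psi(\kappa)+o(m)}$ |
| $X\to Y$ | $\kappa m$, with $\kappa>\kappa^*$ | at most $C_\kappa$ |
| $X\to Y$ | $5m$ | at most $4$ |
| $Y\to X$ | any number | $\infty$ |

*Table 1: The supervised minimax risk divided by the minimax risk with $m$ labels and unlimited unlabelled data, maximised over classes.*

### 5.1 Information-theoretic Characterization

Fix $x_1,\dots,x_N\in\mathcal X$, not necessarily distinct, and draw $F$ from a finitely supported prior $\omega$ on $\mathcal F$. For $a\in\mathbb N^N$, let $Y_a$ consist of $a_i$ labels from $F(x_i)$ for each $i$, all independent given $F$. Define
$$\Phi(a)=I(F;Y_a),\qquad\Delta_i(a)=\Phi(a+e_i)-\Phi(a),\qquad G=\frac1N\sum_{i=1}^N\Delta_i(\mathbf 1-e_i).$$
If $Y_i'$ is a fresh label at $x_i$, then $\Delta_i(a)=H(Y_i'|Y_a)-H(Y_i'|F)$. Thus $0\le\Delta_i\le\log k'$, and $\Delta_i$ is nonincreasing in every coordinate. In particular, $\Phi$ is nondecreasing and concave in each coordinate.

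**Lemma 2 (Reduction to Counts).**

(a) $R(N-1,0)\le\sup_{x_1,\dots,x_N,\omega}G$.

(b) Let $J\subseteq[N]$ be nonempty, and let $Z^J$ be the count vector of $m$ independent uniform draws from $J$. Then
$$\frac1{|J|}\,\mathbb E\sum_{i\in J}\Delta_i(Z^J)\le R(m,\infty).$$

(c) Let $B\subseteq[N]$ be a random set that omits each index with probability $\beta$. Let $A\in\mathbb N^N$ be a random vector with $\mathbb E\Phi(A)\le\mathbb E\Phi(\mathbf 1_B)$. Then
$$\beta G\le\frac1N\,\mathbb E\sum_{i:A_i=0}\Delta_i(A).$$

The lemma reduces the problem to turning a vector of zeros and ones into something resembling a multinomial vector, without increasing $\mathbb E\Phi$. Concavity permits fair bets. For example, we may replace one label at a point by two labels or by none, with equal probability.

### 5.2 Excess Risk in Causal Learning

**Theorem 3 (Sharp Threshold).**

(a) For every $\kappa>\kappa^*$ there is a constant $C_\kappa$ such that, for every class $\mathcal F$, every $m\ge1$ and every $n\le\infty$,
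$$R(m,n)\ge\frac1{C_\kappa}\,R(\lceil\kappa m\rceil,0).$$

(b) For every $1\le\kappa<\kappa^*$,
$$\lim_{m\to\infty}\frac1m\log\Gamma(\lceil\kappa m\rceil,m)=\psi(\kappa)>0.$$
This exponent is attained by finite classes on finite alphabets, with only $n=m^2$ unlabelled features.

At $\kappa=1$, the theorem says that the factor $e$ known for deterministic labels becomes $e^{m+o(m)}$ for random labels under log-loss.

To see where $\kappa^*$ comes from, start with $N\approx\kappa m$ single labels and make double-or-nothing bets. We must stop if only $m$ labels remain, because $R(m,\infty)$ gives no control at smaller sample sizes. With probability $2^{-(N-m)}$, every bet is lost and we are left with $m$ distinct points. A multinomial sample has this form with probability $\pi(N,m)$. The relevant ratio is therefore
$$\Lambda(N,m)=\frac{2^{-(N-m)}}{\pi(N,m)}=e^{m\psi(\kappa)+o(m)}.\tag{2}$$
The proof shows that no other outcome of the bets is more costly.

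The constant $C_\kappa$ given by the proof is large. The next bounds are explicit.

**Proposition 4 (Explicit Bounds).** For every class, every $m\ge1$ and every $0<\delta\le1$,
$$R(5m,0)\le4R(m,\infty),\tag{3}$$
$$R(\lceil(1+\delta)m\rceil,0)\le\frac4\delta\Big(R(m,\infty)+e^{-\delta^2m/12}\log k'\Big).\tag{4}$$

**Corollary 5 (Rates).** Let $\varphi$ be positive and nonincreasing, with $\varphi(m)\le c\,\varphi(2m)$. If $R(m,n_m)\le\varphi(m)$ for all $m$ and some sequence $n_m\le\infty$, then $R(m,0)\le4c^4\varphi(m)$ for all $m\ge5$.

This covers the parametric rate and every rate of order $m^{-\alpha}(\log m)^{\gamma}$ with $\alpha>0$. It also preserves the dependence of the rate on the dimension of the model.

**Remark 6.** The proofs bound $R(m,\infty)$ from below only through Lemma 2(b), where $P$ is fixed and the mechanism is drawn independently of it. Product priors, as used by Wu et al. (2024), are therefore least favourable for every class, up to any factor $\kappa>\kappa^*$ in sample size and the factor $C_\kappa$ in risk.

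### 5.3 Excess Risk in Anti-Causal Learning

Let $R^{\mathrm{anti}}(m,n)$ be the corresponding minimax excess log-loss in anti-causal learning. It is well known that unlabelled data help in this direction. We record a simple example to show that no analogue of Theorem 3(a) holds.

**Proposition 7 (No Finite Threshold).** For every $M$ and every $\varepsilon>0$, there are a finite anti-causal class with binary labels and a finite $n$ such that $R^{\mathrm{anti}}(M,0)\ge1/2$ and $R^{\mathrm{anti}}(0,n)\le\varepsilon$.

## 6 An Extremal Example

We construct a class in which each label at a new point halves the remaining uncertainty, while a second label at the same point removes it.

Take integers $N\le T$ and a prime $q>T$, and regard $[T]$ as a subset of $\mathbb F_q$. Let $V$ be the space of multilinear polynomials over $\mathbb F_q$ in $t_1,\dots,t_T$. It has dimension $2^T$. Let $\mathcal G$ be the space of polynomials
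$$g(z)=v_0+v_1z+\dots+v_Nz^N,\qquad v_0,\dots,v_N\in V.$$
We write $g|_{t_i=u}$ for the result of substituting $t_i=u$ in every coefficient.

The feature space is $\mathcal X=[T]\times V$, and the *graph* of $g$ is $\{(i,g(i)):i\in[T]\}$. The label space is the disjoint union of $\mathcal G$ and $\mathbb F_q\times\mathcal G$. Each $g\in\mathcal G$ defines a mechanism as follows.

- At a point off the graph, the label is $g$.
- At the point $(i,g(i))$, the label is $(U,g|_{t_i=U})$, with $U$ uniform on $\mathbb F_q$.

An adversary who wants to hide $g$ must put $P$ on the graph. If $P$ is spread over more than $N$ points, unlabelled data reveal $g$ by interpolation. Otherwise the labelled sample is likely to repeat a point.

**Proposition 8 (Risks of the Example).** Let $1\le m\le N$ and $K=m+n\ge2$. For this class,
$$R(N-1,0)\ge\pi(T,N)\,2^{T-N}\log q,\tag{5}$$
$$R(m,n)\le(N+1)\,2^T\log q\left(\frac{2^{-m}\pi(N,m)}{\pi(K,m)}+\frac1q\right)+\left(\pi(T,m)+\frac1q\right)(N+2)\log K.\tag{6}$$

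These classes depend on $m$ and have very large label spaces. By (4), an unbounded ratio at a fixed $\kappa>1$ is possible only if $\log k'/R(m,\infty)$ is exponentially large in $m$.

The classes that attain Theorem 3(b) have $T\gg N$, so both of their risks are large. A smaller $T$ gives a separation in which the semi-supervised risk vanishes.

**Corollary 9 (Vanishing versus Diverging Risk).** For every sufficiently large $m$, there is a finite causal class with
$$R(m,m^2)\le e^{-0.003m}\qquad\text{and}\qquad R(\lceil1.2m\rceil,0)\ge e^{0.005m}.$$

## 7 Extensions to Covariate Shift

Suppose the labelled features follow $P_S$, the test feature follows $P_T$, and the mechanism is shared. Fix $w\ge1$ and allow all pairs with $P_T\le wP_S$. Let $R_w(m,0)$ be the minimax risk without unlabelled data. Let $R_w(m,\infty)$ be the minimax risk when both marginals are revealed.

**Corollary 10 (Covariate Shift).** The least constant $\Gamma_w$ such that $R_w(M,0)\le\Gamma_wR_w(m,\infty)$ for all classes satisfies
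$$\Gamma(M,m)/w\le\Gamma_w\le w\,\Gamma(M,m).$$
Hence the threshold $\kappa^*$ and the exponent $\psi$ are the same for every fixed $w$.

## 8 Conclusions

The uselessness of unlabelled causes extends from regular parametric models with product priors to the minimax log-loss risk of arbitrary models. The price is a factor in the labelled sample size, and the infimum of the admissible factors is $\kappa^*$.

We have not determined whether $\Gamma$ stays bounded at $\kappa=\kappa^*$ itself. We also leave open the threshold when only classes with $R(m,\infty)\le1$ are allowed. By Theorem 3 and Corollary 9, it lies between $1.2$ and $\kappa^*$.

## Appendix A. Proofs

### A.1 Fair Betting Lemma

Let $Z=Z^{[N]}$ be the count vector of $m$ uniform draws from $[N]$.

**Lemma 11 (Fair Betting).** The following holds for all $N$ larger than an absolute constant. Let $m$ and $r$ be integers with $m\ge0.626N$ and $1\le r\le\min(N/1000,\,N-m)$. Let $B$ be a uniform subset of $[N]$ of size $N-r$. Then there is a random vector $A\in\mathbb N^N$ such that:

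(i) $\mathbb E\Phi(A)\le\mathbb E\Phi(\mathbf 1_B)$ for every $\Phi$ that is nondecreasing and concave in each coordinate;

(ii) $\mathbb P(A=a)\le\big(3+2^r\Lambda(N,m)\big)\,\mathbb P(Z=a)$ for every $a$.

**Proof.** Put
$$s=m/N,\qquad h=N-r-m,\qquad\Lambda'=2^r\Lambda(N,m)=2^{-h}/\pi(N,m).$$
The *type* of a vector is the sequence $(n_j)_{j\ge0}$, where $n_j$ counts the coordinates equal to $j$. Its *total* is $\sum_jjn_j$. The vector $Z$ has a given type $\tau$ of total $m$ with probability
$$\mu(\tau)=\frac{N!\,m!}{N^m\prod_jn_j!\,(j!)^{n_j}}.\tag{7}$$

*Step 1: the game.* Choose a target type $\sigma$ of total $m$, as specified below. Start from $N-r$ ones followed by $r$ zeros. A *$j$-bet* takes an untouched one and replaces it by $j$ with probability $1/j$, and by $0$ otherwise.

For $j=2,3,\dots$ in turn, *phase $j$* makes $j$-bets until $n_j(\sigma)$ of them have been won. If a bet is due while the total equals $m$, the game is *aborted*. If all phases are completed, erase untouched ones until the total is $m$. In either case, apply an independent uniform permutation to the coordinates and call the result $A$.

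A lost bet lowers the total by one, so the total never falls below $m$. The winning coordinates sum to at most $m$, so an untouched one exists whenever the total exceeds $m$. The game is therefore well defined, and it makes at most $N$ bets.

Condition on the permutation. No bet increases the expected value of $\Phi$ at the permuted vector, by concavity. No erasure increases it, by monotonicity. This proves (i).

Both $A$ and $Z$ are exchangeable, so it suffices to prove (ii) for types. A completed game has type $\sigma$. A game aborted in phase $\ell$ has total $m$ and satisfies
$$n_j=n_j(\sigma)\ \ (2\le j<\ell),\qquad n_\ell<n_\ell(\sigma),\qquad n_j=0\ \ (j>\ell).\tag{8}$$

*Step 2: aborts in phase 2.* Let $\mu_d$ be the probability (7) of the type with $d$ twos and no larger entries. Then $\mu_0=\pi(N,m)$ and
$$\frac{\mu_{d+1}}{\mu_d}=\frac{(m-2d)(m-2d-1)}{2(d+1)(N-m+d+1)}.\tag{9}$$
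An abort in phase 2 at this type requires exactly $d$ wins in the first $h+2d$ bets. Whatever the target, its probability is at most $b_d=\binom{h+2d}{d}2^{-(h+2d)}$. Set $\rho_d=b_d/\mu_d$. Then $\rho_0=\Lambda'$ and
$$\frac{\rho_{d+1}}{\rho_d}=\frac{(h+2d+1)(h+2d+2)}{2(m-2d)(m-2d-1)}\cdot\frac{h+r+d+1}{h+d+1}.\tag{10}$$
Since $(h+2d+2)/(h+d+1)$ is nondecreasing in $d$, the ratio (10) is increasing in $d$. Thus $\rho_d$ is log-convex.

*Step 3: the case $s\ge0.65$.* Let $\sigma$ have $d^*=\lfloor0.14N\rfloor$ twos and no larger entries. By (9), $\mu_{d^*}/\mu_0$ is increasing in $m$. At $m=\lceil0.65N\rceil$, Stirling's formula gives
$$\frac1N\log\frac{\mu_{d^*}}{\mu_0}\to H(0.49,0.37,0.14)-H(0.35,0.65)-0.14\log2>0.248.$$
On the other hand, $h\log2\le0.35N\log2<0.243N$. For large $N$ we obtain $1/\mu_{d^*}\le2^{-h}/\mu_0=\Lambda'$, which proves (ii) for the target type.

It also gives $\rho_{d^*}\le\Lambda'$. By log-convexity, $\rho_d\le\Lambda'$ for every $d\le d^*$, which proves (ii) for the aborted types.

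*Step 4: the target when $0.626\le s\le0.65$.* Put $p_j=e^{-s}s^j/j!$. Call a type *typical* if $|n_j/N-p_j|\le N^{-1/4}$ for $j=1,2,3$ and no entry exceeds $\sqrt N$.

We have $\mathbb En_j(Z)/N=p_j+O(1/N)$, and changing one draw changes $n_j$ by at most two. Also $\mathbb P(Z_i\ge j)\le1/j!$. The bounded differences inequality and a union bound show that $Z$ is typical with probability $1-o(1)$. Here and below, error terms are uniform in $s$ and $r$.

Draw $\sigma$ from $\mu$ conditioned on being typical. For large $N$, each target has probability at most $2\mu(\sigma)$. Completed games therefore contribute at most $2\mu(\tau)$ to the probability of any type $\tau$.

Define
$$u_0=1-s+p_2,\qquad u_1=s-2p_2.$$
These are the proportions of zeros and ones in a type with $p_2N$ twos and no larger entries. Note that $u_0/p_0=(1-s)e^s+s^2/2$ and $u_1/p_1=e^s-s$. Each quantity below is monotone in $s$ on $[0.626,0.65]$, and evaluation at the endpoints gives
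$$\begin{gathered}p_2<0.111,\qquad p_3<0.024,\qquad s-p_1<0.32,\\0.46<u_0<0.479,\qquad0.416<u_1<0.43,\qquad u_0/p_0<0.9,\qquad u_1/p_1<1.27.\end{gathered}\tag{11}$$
Moreover, $h\ge0.349N$.

For $d\le n_2(\sigma)$ we have $m-2d\ge0.416N$ and $h+2d\le0.584N$. The ratio (10) is then at most
$$\frac12\left(\frac{0.584}{0.416}\right)^2\frac{350}{349}+o(1)<0.99.$$
Hence $\rho_d\le\Lambda'$, and aborts in phase 2 contribute at most $\Lambda'\mu(\tau)$. It remains to show that later aborts contribute $o(1)\mu(\tau)$, uniformly in $\tau$.

*Step 5: the probability of a later abort.* Fix a typical $\sigma$. Let $\alpha_\ell$ be the conditional probability of an abort in phase $\ell\ge3$. List the entries of $\sigma$ that lie in $[2,\ell]$ as $j_1\le j_2\le\cdots$.

Couple the game with one that has unlimited ones and never aborts. The numbers $W_i$ of bets needed for its successive wins are independent geometric variables with means $j_i$. After $t$ wins, the total has dropped by $S_t=\sum_{i\le t}(W_i-j_i)$, which is a martingale. While waiting for win $t$, the drop is at most $S_{t-1}+W_t-1\le S_t+\ell$. An abort in phase $\ell$ therefore requires $\max_tS_t\ge h-\ell$.

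For $0<y<1/\ell$, we have $\mathbb E(1-y)^{-W_i}=1/(1-j_iy)$. Doob's inequality for the submartingale $(1-y)^{-S_t}$ yields
$$\alpha_\ell\le(1-y)^{h-\ell}\prod_{j=2}^{\ell}\left(\frac{(1-y)^j}{1-jy}\right)^{n_j(\sigma)}.$$
For $\ell=3$, take $y=1/4$. By (11),
$$\alpha_3\le(3/4)^{0.349N-3}(9/8)^{0.111N}(27/16)^{0.024N}\le3e^{-0.074N}.\tag{12}$$
For $\ell\ge4$, take $y=1/(2\ell)$, so that $(1-y)^{-\ell}\le2$. We have $-\log(1-x)\le1.39x$ on $[0,1/2]$, and $\sum_{j\ge2}jn_j(\sigma)=m-n_1(\sigma)\le0.32N$. Hence
$$\alpha_\ell\le2\exp\{-y(0.349-0.39\cdot0.32)N\}\le2e^{-0.11N/\ell}.\tag{13}$$

*Step 6: aborts in phase 3.* The resulting type $\tau$ has $n_2(\sigma)$ twos, fewer than $n_3(\sigma)$ threes, and no larger entries. Among such types, raising the number of threes from $d$ to $d+1$ multiplies (7) by
$$\frac{n_1(n_1-1)(n_1-2)}{6(d+1)(n_0+1)(n_0+2)}\ge\frac{0.344^3}{6\cdot0.024\cdot0.527^2}-o(1)>1.$$
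Here we used $n_1\ge(0.416-3\cdot0.024)N$ and $n_0\le(0.479+2\cdot0.024)N$. It follows that $\mu(\tau)\ge\mu_{n_2(\sigma)}$.

The probability (7) equals $\frac{N!}{\prod_jn_j!}\prod_jp_j^{n_j}$ divided by $\mathbb P(\mathrm{Poisson}(m)=m)$. Stirling's formula and (11) give
$$-\frac1N\log\mu_{n_2(\sigma)}\le u_0\log\frac{u_0}{p_0}+u_1\log\frac{u_1}{p_1}+o(1)\le0.46\log0.9+0.43\log1.27+o(1)<0.055.$$
By (12), aborts in phase 3 contribute at most $3e^{-0.019N}\mu(\tau)$.

*Step 7: aborts in phase $\ell\ge4$.* Let $\tau=(n_j)$ be a type that can arise in this way. By (8) and (11), $n_1\le0.43N$ and $n_0\ge0.46N$.

A target that can lead to $\tau$ agrees with it for $2\le j<\ell$. For $j\ge\ell$, it has $n_j+d_j$ entries equal to $j$, with $d_j\ge0$. It consequently has $n_1-\sum_jjd_j$ ones and $n_0+\sum_j(j-1)d_j$ zeros. By (7),
$$\frac{\mu(\sigma)}{\mu(\tau)}\le\prod_{j\ge\ell}\frac1{d_j!}\left(\frac{n_1^j}{n_0^{j-1}j!}\right)^{d_j}.$$
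Summing over all $(d_j)$ shows that these targets have total $\mu$-probability at most $e^{c_\ell N}\mu(\tau)$, where
$$c_\ell=0.46\sum_{j\ge\ell}\frac{0.94^j}{j!}.$$
We have $c_4<0.02$ and $c_{\ell+1}\le c_\ell/(\ell+1)$, so $c_\ell\le0.08/\ell$. By (13), phase $\ell$ contributes at most $4e^{-0.03N/\ell}\mu(\tau)$.

Typical targets have no entry above $\sqrt N$. These phases together therefore contribute at most $4\sqrt N\,e^{-0.03\sqrt N}\mu(\tau)$.

Adding all contributions gives at most $(2+\Lambda'+o(1))\mu(\tau)$, which proves (ii). ∎

### A.2 Proof of Lemma 2

(a) We use the following form of Fan's (1953) minimax theorem. Suppose a real function is continuous and convex in a variable ranging over a compact convex set, and concave in a second variable ranging over a convex set. Then the minimum over the first variable and the supremum over the second commute.

Fix $x=(x_1,\dots,x_N)$ and $\eta\in(0,1)$. Consider tuples $(Q_i)_{i\le N}$, where $Q_i$ maps the labels $Y_{-i}$ at the other $N-1$ positions to a distribution with all entries at least $\eta/k'$. These tuples form a compact convex set, on which
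$$L(Q,f)=\frac1N\sum_i\mathbb E_f\,\mathrm{KL}\big(f(x_i)\|Q_i(Y_{-i})\big)$$
is continuous and convex. Its average under a finitely supported prior is linear in the prior.

For each prior, the mixture strategy has average loss $G$. Mixing it with the uniform distribution, with weight $\eta$, adds at most $-\log(1-\eta)$. The minimax theorem thus gives a tuple $Q^x$ with
$$\sup_fL(Q^x,f)\le\sup_\omega G-\log(1-\eta).$$

Given $N-1$ labelled pairs, insert the test feature at a uniform position $i$ to form $x$, and predict with $Q_i^x$. The vector $x$ is i.i.d. and independent of $i$, so the risk is $\mathbb E_xL(Q^x,f)$. Let $\eta\to0$.

(b) Let $P$ be the law of $x_i$ for $i$ uniform in $J$. The left side is the Bayes risk under $\omega$ of a learner who knows $P$ and also sees the sampled indices. It is at most the minimax risk for this $P$.

(c) Since each $\Delta_i$ is nonnegative and nonincreasing,
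$$\Phi(\mathbf 1)-\Phi(\mathbf 1_B)\ge\sum_{i\notin B}\Delta_i(\mathbf 1-e_i),\qquad\Phi(\mathbf 1)-\Phi(A)\le\Phi(A\vee\mathbf 1)-\Phi(A)\le\sum_{i:A_i=0}\Delta_i(A).$$
Here $\vee$ is the coordinatewise maximum. Take expectations and use $\mathbb E\Phi(A)\le\mathbb E\Phi(\mathbf 1_B)$. ∎

### A.3 Proof of Proposition 8

We use two facts about multilinear polynomials.

First, the restrictions at two different values of $t_i$ determine the polynomial.

Second, let $i_1,\dots,i_l$ be distinct. The elements of $V$ that vanish under each of the restrictions $t_{i_1}=u_1,\dots,t_{i_l}=u_l$ form a subspace of dimension $2^{T-l}$. Indeed, they are the products of $\prod_j(t_{i_j}-u_j)$ with multilinear polynomials in the remaining variables.

*Proof of (5).* Draw $g$ uniformly, and let $P$ be uniform on its graph. With probability $\pi(T,N)$, the $N-1$ training features and the test feature have distinct indices $i_1,\dots,i_N$. Given such features,
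$$g(z)=g_0(z)+v\prod_{j=1}^N(z-i_j),$$
where $g_0$ is known and $v$ is uniform on $V$. Observing a restriction of $g$ is then equivalent to observing the same restriction of $v$.

After the training labels, $v$ is uniform on an affine space of dimension $2^{T-N+1}$. After the test label, the dimension is $2^{T-N}$. The conditional mutual information on this event is thus $2^{T-N}\log q$. The minimax risk is at least the Bayes risk, which gives (5).

*Proof of (6).* Fix any $P$ and $g$, and pool the $K$ labelled and unlabelled features. Let $\mathcal C\subseteq\mathcal G$ consist of the polynomials that give the observed labels positive probability. Let $\mathcal L\subseteq\mathcal G$ consist of those that interpolate some $N+1$ pooled features with distinct indices. Then $g\in\mathcal C$ and $|\mathcal L|\le K^{N+1}$.

If $|\mathcal C|=1$, predict with its element, at zero excess loss. Otherwise, average the uniform mixture of mechanisms over $\mathcal C$ and that over $\mathcal L$, using only $\mathcal C$ if $\mathcal L$ is empty. At every test point the excess loss is at most $\log(2|\mathcal C|)$. If $g\in\mathcal L$, it is also at most $\log(2|\mathcal L|)\le(N+2)\log K$.

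A labelled feature off the graph reveals $g$. So do two labels at the same point of the graph with different values of $U$. Hence $|\mathcal C|>1$ requires one of two events.

- All labelled features lie on the graph, and the first repeated pair has equal values of $U$. This has probability at most $1/q$. On this event we use $\log|\mathcal C|\le(N+1)2^T\log q$.
- The labelled features are $m$ distinct points of the graph. Call this event $E$. By the second fact, $\log|\mathcal C|\le(N+1)2^{T-m}\log q$ on $E$.

By Maclaurin's inequality, an elementary symmetric polynomial of nonnegative numbers with a given sum is largest when the numbers are equal. Therefore $\mathbb P(E)\le\pi(T,m)$.

If $g\notin\mathcal L$, the pool contains at most $N$ distinct points of the graph. Given the pooled multiset, the labelled features are a uniform sample of size $m$ drawn from it without replacement. Applying Maclaurin's inequality to the multiplicities of the graph points gives
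$$\mathbb P(E,\ g\notin\mathcal L)\le\frac{\binom Nm(K/N)^m}{\binom Km}=\frac{\pi(N,m)}{\pi(K,m)}.$$

Charge $(N+2)\log K$ whenever $|\mathcal C|>1$. Charge $\log|\mathcal C|$ in addition on the first event and on $E\cap\{g\notin\mathcal L\}$. These charges bound the excess loss, and taking expectations gives (6). ∎

### A.4 Proof of Theorem 3

Take $A$ and $B$ from Lemma 11. Lemma 2(c) applies with $\beta=r/N$. Property (ii) and Lemma 2(b) bound its right side. Lemma 2(a) then gives
$$\Gamma(N-1,m)\le\frac Nr\big(3+2^r\Lambda(N,m)\big).\tag{14}$$

(a) By monotonicity of $R(\cdot,0)$, we may assume $\kappa^*<\kappa\le1.597$, so that $1/\kappa>0.626$. Choose $0<\varepsilon<1/1000$ with $\varepsilon\kappa\log2+\psi(\kappa)<0$. Put $N=\lceil\kappa m\rceil+1$ and $r=\lfloor\varepsilon N\rfloor$.

By (2), $2^r\Lambda(N,m)\to0$. Thus (14) gives $\Gamma(\lceil\kappa m\rceil,m)\le8/\varepsilon$ for all $m\ge m_0(\kappa)$.

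For the finitely many remaining $m$, apply Lemma 2 with $N=m+1$, a uniform $m$-subset $B$, and $A=\mathbf 1_B$. The law of $A$ is at most $1/\pi(m+1,m)$ times that of $Z$. Hence
$$\Gamma(\lceil\kappa m\rceil,m)\le\Gamma(m,m)\le\frac{m+1}{\pi(m+1,m)}<\infty.$$
Together with $R(m,n)\ge R(m,\infty)$, this proves (a).

(b) Put $N=\lceil\kappa m\rceil+1$. The upper bound follows from (14) with $r=1$ and from (2).

For the lower bound, apply Proposition 8 with $n=m^2$. Then $\pi(K,m)\ge1-m^2/(2K)\ge1/2$. Keep $m$ and $N$ fixed and let $T\to\infty$, with any primes $q>T$. Then $\pi(T,N)\to1$, and all terms in (6) except the first become negligible. Therefore
$$\liminf_{T\to\infty}\frac{R(N-1,0)}{R(m,m^2)}\ge\frac{\Lambda(N,m)}{2(N+1)}=e^{m\psi(\kappa)+o(m)}.\qquad∎$$

### A.5 Proof of Proposition 4

For a concave function $\phi$ on $\mathbb N$ and $t\in[0,1]$,
$$\mathbb E\phi(\mathrm{Poisson}(t))\le\phi(0)+t\big(\phi(1)-\phi(0)\big)=\mathbb E\phi(\mathrm{Bernoulli}(t)).$$
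Replacing independent Bernoulli coordinates by Poisson ones, one at a time, therefore does not increase $\mathbb E\Phi$.

Given a total of at least $m$, a vector of i.i.d. Poisson counts on $J$ can be coupled to dominate $Z^J$. We also use the bound $\mathbb P(\mathrm{Poisson}(\lambda)\le m)\le e^{-(\lambda-m)^2/(2\lambda)}$ for $\lambda\ge m$.

*Proof of (4).* Take $N=\lceil(1+\delta)m\rceil+1$ and $t=(1+\delta/2)/(1+\delta)$. Let $B$ contain each index independently with probability $t$, and let $A$ have i.i.d. Poisson$(t)$ coordinates. Then $\beta=1-t\ge\delta/4$.

The total of $A$ is below $m$ with probability at most $e^{-\delta^2m/12}$. On that event use $\Delta_i\le\log k'$, and otherwise use Lemma 2(b). Parts (c) and (a) of Lemma 2 give (4).

*Proof of (3).* Take $N=5m+1$ and $N'=4m+1$. Let $B_0$ be a uniform $m$-subset and let $J$ be its complement. Form $B$ by adding each index of $J$ to $B_0$ independently with probability $1/2$, so that $\beta N=N'/2$. Let $A$ equal one on $B_0$ and have i.i.d. Poisson$(1/2)$ coordinates on $J$.

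The total of $A$ on $J$ is independent of $B_0$, and is below $m$ with probability at most $e^{-m/4}$. Since $A\ge\mathbf 1_{B_0}$, Lemma 2 gives
$$\frac{N'}2G\le N'R(m,\infty)+e^{-m/4}\,\mathbb E\sum_{i\in J}\Delta_i(\mathbf 1_{B_0}).$$
The vector $\mathbf 1_{B_0}$ has the law of $Z$ conditioned on distinct draws. By Lemma 2(b), the last expectation is at most
$$\frac{N\,R(m,\infty)}{\pi(N,m)}=\frac{N'R(m,\infty)}{\pi(N,m+1)}.$$
Finally,
$$-\log\pi(N,m+1)\le\sum_{j=1}^m\frac j{N-j}\le\frac{m(m+1)}{2(4m+1)}\le\frac m5.$$
Thus $G\le4R(m,\infty)$, and Lemma 2(a) gives (3). ∎

### A.6 Proofs of Corollaries 5, 9 and 10

*Corollary 5.* Put $m'=\lfloor m/5\rfloor$, so that $16m'\ge m$. By (3),
$$R(m,0)\le4\varphi(m')\le4c^4\varphi(16m')\le4c^4\varphi(m).$$

*Corollary 9.* Apply Proposition 8 with $N=\lceil1.2m\rceil+1$, $T=\lceil1.92m\rceil$, $n=m^2$ and a prime $q\in[4^T,2\cdot4^T]$. By (1), the right side of (5) has exponential rate
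$$0.72\log2-1.2-0.72\log0.375=0.0052\ldots$$
The first term in (6) has rate
$$0.92\log2-1+0.2\log6=-0.0039\ldots$$
The remaining terms in (6) have rates below $-0.3$.

*Corollary 10.* Taking $P_T=P_S$ shows that $R\le R_w$, for both $n=0$ and $n=\infty$. The excess loss at each test point is nonnegative, so the target risk of any learner is at most $w$ times its source risk. Hence $R_w\le wR$ in both cases, and the claim follows. ∎

### A.7 Proof of Proposition 7

Let $q>2(M+1)$ be prime and let $\mathcal X=\mathbb F_q^2$. A mechanism is a pair $(g_0,g_1)$ of polynomials over $\mathbb F_q$ of degree at most $M+1$, where the coefficient of $z^{M+1}$ in $g_y$ is $y$. Given $Y=y$, the feature is uniform on the graph of $g_y$. The two graphs share at most $M+1$ points.

For the lower bound, draw the mechanism uniformly and let $Y$ be uniform. Suppose the $M+1$ training and test features have distinct first coordinates. Their second coordinates are then i.i.d. uniform whatever the labels, so the test label is independent of the observations. The optimal predictor has loss at most $((M+1)/q)\log2$. Therefore
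$$R^{\mathrm{anti}}(M,0)\ge\Big(\pi(q,M+1)-\frac{M+1}q\Big)\log2,$$
which exceeds $1/2$ for large $q$.

For the upper bound, consider any polynomial of degree at most $M+1$ whose whole graph occurs in the unlabelled sample. It agrees with $g_0$ or $g_1$ on at least $q/2>M+1$ points, so it equals one of them. If the test point lies on exactly one such graph, guess the coefficient of $z^{M+1}$ in that polynomial. Otherwise guess arbitrarily. The error probability is at most
$$\frac{M+1}q+\sum_y\mathbb P(Y=y)\,q\,e^{-n\mathbb P(Y=y)/q}\le\frac{M+1}q+\frac{2q^2}n=:\eta.$$
Assign probability $1-\eta$ to the guess. The expected loss is at most $\eta\log(1/\eta)-\log(1-\eta)$. This is below $\varepsilon$ when first $q$ and then $n$ are chosen large. ∎
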